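# A Tight Tradeoff Between Regret and the Number of Scheduled Bid Price Recomputations in Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much revenue a deterministic bid price policy must lose over $\tau$ periods when its bid prices are computed only $n$ times, on a calendar fixed in advance. We consider any fixed network with finitely many itineraries, whose requests are weakly dependent and have slowly varying arrival probabilities bounded away from zero. We show that regret $O(1+\tau/2^n)$ is attainable uniformly in the capacities, with no nondegeneracy assumption.

The bound is attained by a strategy of Topaloglu (2008), which optimizes a smoothed model with fractional acceptance and then uses the resulting bid prices as hard thresholds. We require the smoothing and the optimization error to be suitably small. We also require either a high-fare itinerary on every leg or a charge for spilled demand in the smoothed objective. With a small fixed amount of smoothing, $O(\log\tau)$ recomputations still give bounded regret.

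Conversely, near any instance with independent, identically distributed arrivals that meets a nondegeneracy condition, every calendar chosen before the capacities has worst-case regret $\Omega(\tau/2^n)-O(1)$. Thus $\log_2\tau+O(1)$ recomputations are necessary and sufficient for bounded regret. Tuning the calendar to such an instance saves asymptotically half of them, and no more.

---

Between two recomputations, a bid price policy is rigid. Each itinerary is either open, so that every request for it is accepted while seats last, or closed. The deterministic linear program, in contrast, usually plans to accept only part of the demand for some itineraries. With finitely many fares, a single set of bid prices can therefore lose a constant fraction of the revenue, however large the capacities are. Airlines compensate by recomputing the bid prices on a calendar of review dates. We ask how many dates are needed, where they should be placed and which bid prices should be used.

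Our starting point is Topaloglu (2008), who chooses bid prices by maximizing the expected revenue in a smoothed model. In this model, the fraction of a request that is accepted is a smooth function of its fare minus its total bid price. He tests two implementations. SDR treats the fraction as an acceptance probability, whereas SDD discards the fraction and applies the usual threshold rule. In his experiments, SDD generally outperforms the bid prices from linear programs, most clearly when recomputations are rare. SDD also trails SDR when the bid prices are computed once, but overtakes it when they are recomputed. He leaves this reversal unexplained and poses the effect of the mismatch between the smoothed and the actual decision rules as a difficult open question.

We show that SDD achieves the best possible order of regret for a given number of recomputations. Suppose that the smoothed model accepts a fraction $q$ of the requests for some itinerary. The threshold rule opens this itinerary when $q>1/2$ and closes it when $q<1/2$. After half of the remaining horizon, the original plan can still be completed by accepting the fraction $2q-1$ or $2q$ of what is left. In this way, each recomputation implements one binary digit of the plan, for all itineraries at once. No policy can do much better, because $n$ decisions to open or close an itinerary offer at most $2^n$ levels of sales.

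Two difficulties stand between this idea and a regret bound. First, a high smoothed revenue constrains only the sales in the smoothed model. If a leg sells out early, then the acceptance fractions, which are what SDD rounds, can be far from these sales. We show that a high-fare itinerary on each leg prevents this, and that a charge for spilled demand prevents it on every network. Second, a fixed amount of smoothing creates an error that is linear in the horizon. We show that, with high probability, this error costs nothing after rounding, provided that slightly more than half of the demand is left for the next recomputation.

Our analysis builds on two lines of work. Arlotto and Gurvich (2019), for one leg, and Vera and Banerjee (2021), for networks, obtain bounded regret by rounding the primal solution of the linear program at one half in every period. From them we take the idea of showing that the rounded decisions agree with a solution that is optimal in hindsight. The halving calendar appears in Jasin and Kumar (2012), who use it with randomized acceptance to obtain bounded regret under nondegeneracy. We observe that SDD rounds at one half implicitly, through additive bid prices, and we identify how long its decisions can stay frozen.

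Other policies obtain bounded regret while solving fewer linear programs, but they use richer controls. Bumpensanti and Wang (2020) solve $O(\log\log\tau)$ linear programs and accept requests at random. Banerjee and Freund (2024) solve that many in expectation, at times that depend on the arrivals. Li, Wang and Zhang (2024) use a fixed schedule, but update counters that can open or close an itinerary after any request. The policies of Gupta (2024) and He et al. (2025) solve one linear program, assume nondegeneracy and also adjust in every period. For conventional bid prices, Talluri and van Ryzin (1998) prove asymptotic optimality with continuously distributed fares. Jasin and Kumar (2013) show that bid prices from the linear program can lose $\Omega(\sqrt\tau)$ regardless of how often they are recomputed. We know of no earlier characterization of the loss of deterministic bid prices as a function of the number of scheduled recomputations.

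Our contributions are as follows. 1) For independent, identically distributed arrivals and with the spill charge, we give an explicit bound for SDD whose calendar term is $2\tau/2^n$. It does not depend on the number of itineraries or on the gaps between fares. 2) Our main result gives regret $O(1+\tau/2^n)$ under the regularity conditions in Section 1, with either the spill charge or the high-fare condition. The same argument gives $O(1+\tau/n)$ on equally spaced calendars with small fixed smoothing. 3) Near nondegenerate instances, we prove matching lower bounds for all policies that open and close itineraries on a calendar. 4) On one leg with two fares, we show that bid prices from the linear program lose $\Omega(\tau/n)$ in the worst case, for $n$ up to a small multiple of $\sqrt\tau$, and that SDR with fixed smoothing loses $\Omega(\tau)$. Our upper bounds cover approximate maximizers of the smoothed problem, and a convex program supplies bid prices that qualify. They do not cover arbitrary stationary points.

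Section 1 sets up the problem and Section 2 describes SDD. Section 3 proves the upper and lower bounds. Section 4 analyzes the benchmark strategies. The supplement contains the remaining proofs.

## 1 PROBLEM FORMULATION

There are $m$ flight legs and a finite set $\mathcal J$ of itineraries. Itinerary $j$ has fare $r_j\in(0,1]$ and uses $a_{ij}\in\{0,1,2,\dots\}$ seats on leg $i$. The matrix $A=(a_{ij})$ has columns $a_j$ and has no zero row or column. We write $\|\cdot\|$ for the $\ell_1$ norm and let $L=\max_j\|a_j\|$. The initial capacities are $x^0\in\mathbb Z_+^m$.

We count the periods backwards, as $t=\tau,\dots,1$. In period $t$ there is a request for itinerary $J_t$, where $J_t=0$ means that there is no request. We let $N_j(t)$ be the number of requests for $j$ in periods $t,\dots,1$ and $\mathcal F_t$ be the history before period $t$. The demand forecast is $d_j(t)=\sum_{s\le t}p_j(s)$, where the numbers $p_j(s)\ge0$ are deterministic and $\sum_jp_j(s)\le1$. For independent, identically distributed (i.i.d.) arrivals, we take $p_j(s)=p_j=\mathbb P\{J_s=j\}$.

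We call the arrivals *regular* if there are constants $\underline p>0$, $\Lambda\ge0$ and $B\ge1$ such that the following hold for all $j\in\mathcal J$, all periods $s,t$ and all $v\ge0$.

(R.1) $p_j(t)\ge\underline p$ and $|p_j(t)-p_j(s)|\le\Lambda|t-s|/\tau$.

(R.2) $\mathbb P\{J_t=j\mid\mathcal F_t\}\ge\underline p$.

(R.3) $\mathbb P\{\|N(t)-d(t)\|>v\mid\mathcal F_t\}\le B\exp(-v^2/(Bt))$.

Independent arrivals whose probabilities satisfy (R.1) are regular by Hoeffding's inequality. So is a fixed Markov chain on $\mathcal J$ with positive transition probabilities, with $p$ its stationary distribution, by geometric mixing and Azuma's inequality.

The linear program with capacities $x$ and demands $d$, together with its dual, is

$$V(x,d)=\max\{r\cdot y: Ay\le x,\ 0\le y\le d\}=\min_{\pi\ge0}\Big\{\pi\cdot x+\sum_jd_j(r_j-a_j\cdot\pi)^+\Big\}.\tag{1}$$

Since the fares are at most one and $A$ is integer, we can restrict the minimum to $\pi\in[0,1]^m$. It follows that

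$$|V(x,d)-V(x',d')|\le\|x-x'\|+\|d-d'\|,\tag{2}$$

$$V(x,d)\ge r\cdot y-\|(Ay-x)^+\|\qquad\text{whenever }0\le y\le d.\tag{3}$$

The *regret* of a policy is $\mathbb E\,V(x^0,N(\tau))$ minus its expected revenue. It bounds the loss relative to the optimal policy.

A *calendar* is a deterministic sequence $\tau=t_1>\dots>t_n>t_{n+1}=0$. *Epoch* $k$ consists of periods $t_k,\dots,t_{k+1}+1$. An *open-close policy* chooses a set of open itineraries at the start of each epoch, using the history and possibly independent randomization. During the epoch, it accepts exactly those requests for open itineraries for which there are enough seats. A *bid price policy* is an open-close policy whose open sets have the form $\{j:r_j\ge a_j\cdot\lambda\}$.

## 2 SMOOTHED PROBLEM AND THE SDD STRATEGY

### 2.1 THE SMOOTHED OBJECTIVE

An *acceptance function* is a continuous, nondecreasing function $\theta:\mathbb R\to[0,1]$ with $\theta(0)=1/2$ and finite *width*

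$$w=\sup_v\{v^+-v\,\theta(v)\}.$$

The experiments in Topaloglu (2008) use $\theta(v)=\frac12e^{v/(2b)}$ for $v<0$ and $\theta(v)=1-\frac12e^{-v/(2b)}$ for $v\ge0$. This function has width $b/e$.

Fix a period $t$, remaining capacities $x$ and bid prices $\lambda$, and let $q_j=\theta(r_j-a_j\cdot\lambda)$. The *smoothed run* processes the requests in periods $t,\dots,1$ as follows. In each period, it first adds to each leg a perturbation in $[0,\epsilon]$, drawn independently of the arrivals. These perturbations are due to van Ryzin and Vulcano (2008), and we allow $\epsilon=0$. If itinerary $j$ is requested, then the run sells the largest amount $u\le q_j$ that fits in the remaining capacities. We call $q_j-u$ the *spill* of the request.

Conditional on $\mathcal F_t$, let $z_j$ be the expected sales of itinerary $j$, let $\sigma$ be the expected total spill and let $\bar N$ be the expectation of $N(t)$. With $\mathbf 1$ denoting the vector of ones, we have

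$$0\le z_j\le q_j\bar N_j,\qquad\sum_j(q_j\bar N_j-z_j)=\sigma,\qquad Az\le x+\epsilon t\mathbf 1.\tag{4}$$

For $\gamma\in\{0,1\}$, the smoothed problem is

$$\max_\lambda F_t(x,\lambda),\qquad\text{where }F_t(x,\lambda)=r\cdot z-\gamma\sigma.\tag{5}$$

The choice $\gamma=0$ gives the problem in Topaloglu (2008). The choice $\gamma=1$ adds a charge for spill.

The next lemma bounds what is turned away for lack of seats. We prove it, along with Lemma 2, in Section A of the supplement.

**Lemma 1** *Start from capacities $x\in\mathbb Z^m_+$. In a smoothed run, the total spill is at most $\|(Ag-x)^+\|$, where $g_j=q_jN_j(t)$. In one epoch of an open-close policy, the number of refused requests for open itineraries is at most $\|(Ag-x)^+\|$, where $g$ counts the requests for open itineraries in the epoch.*

### 2.2 SOLVING THE SMOOTHED PROBLEM APPROXIMATELY

Problem (5) is not concave, but a good solution is easy to find. Let $\Theta(v)=\int_0^v\theta$ and let $\lambda^\circ$ solve the convex program

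$$\min_{\lambda\ge0}\ \Big(x+\frac1m\mathbf 1\Big)\cdot\lambda+\sum_jd_j(t)\,\Theta(r_j-a_j\cdot\lambda).\tag{6}$$

This is a standard smoothing of the dual in (1). Ata and Akan (2015) use a related quadratic perturbation.

**Lemma 2** *Problem (6) has a solution, and $F_t(x,\lambda^\circ)\ge V(x,d(t))-wt-C_1\sqrt t$. For i.i.d. arrivals we can take $C_1=4L\sqrt m$. For regular arrivals, $C_1$ depends only on $L$ and $B$.*

We use the name SDD for any implementation of the following algorithm. Its inputs are a calendar and tolerances $\eta_1,\dots,\eta_n>0$.

**Algorithm 1 (SDD).** At the start of each epoch $k$, with remaining capacities $x$, carry out the following steps.

**Step 1.** Take an acceptance function of width at most $\eta_k$ and a perturbation size $\epsilon\le\eta_k/m$.

**Step 2.** Find any $\lambda$ with $F_{t_k}(x,\lambda)\ge F_{t_k}(x,\lambda^\circ)-\eta_kt_k$.

**Step 3.** Throughout the epoch, accept a request for $j$ if and only if $r_j\ge a_j\cdot\lambda$ and there are enough seats.

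Any solution within $\eta_kt_k$ of the optimal value of (5) satisfies Step 2. So does $\lambda^\circ$ itself, and so does the output of any local search that starts at $\lambda^\circ$ and does not lower the objective. By Lemma 2, the bid prices in Step 2 satisfy

$$F_{t_k}(x,\lambda)\ge V(x,d(t_k))-2\eta_kt_k-C_1\sqrt{t_k}.\tag{7}$$

## 3 REGRET BOUNDS

### 3.1 AN EXPLICIT BOUND ON THE HALVING CALENDAR

We begin with a bound that places no restriction on the arrival probabilities or the number of itineraries.

**Proposition 1** *Assume that the arrivals are i.i.d., $\gamma=1$ and $2^{n-1}$ divides $\tau$. On the calendar $t_k=\tau/2^{k-1}$, with all tolerances equal to $\eta$, the expected revenue of SDD is at least*

$$V(x^0,\tau p)-\frac{2\tau}{2^n}-12L\eta\tau-31L^2\sqrt{m\tau}.$$

**Proof** Consider an epoch $k<n$ with $t=t_k$ and remaining capacities $x$, and condition on $\mathcal F_t$. Let $y_j=q_jp_jt$ and $D=2\eta t+4L\sqrt{mt}$. By (4) and (7), we have

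$$r\cdot y\ge r\cdot z\ge V(x,tp)-D+\sigma.$$

By (2) and (4), we also have $r\cdot z\le V(x,tp)+\eta t$. Therefore $\sigma\le D+\eta t$, and (4) gives

$$\|(Ay-x)^+\|\le L\sigma+\eta t\le L(D+\eta t)+\eta t.$$

Let $g$ count the requests for open itineraries in the epoch, and let $y'=y-\mathbb Eg$. If $j$ is open, then $q_j\ge1/2$ and $y'_j=(q_j-\frac12)p_jt$. If $j$ is closed, then $q_j\le1/2$ and $y'_j=q_jp_jt$. In both cases $0\le y'_j\le p_jt/2$.

By Lemma 1, the revenue $R$ in the epoch is at least $r\cdot g-\|(Ag-x)^+\|$. The capacities $x'$ at its end satisfy $x'\ge(x-Ag)^+$. We apply (3) to $y'$ and use the identity

$$(Ag-x)^++\big(Ay'-(x-Ag)^+\big)^+=\big(A(g+y')-x\big)^+$$

to obtain

$$R+V(x',tp/2)\ge r\cdot(g+y')-\|(A(g+y')-x)^+\|.$$

The variances of the components of $Ag$ sum to at most $L^2t$, so $\mathbb E\|A(g-\mathbb Eg)\|\le L\sqrt{mt}$ by the Cauchy–Schwarz inequality. Taking expectations yields

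$$V(x,tp)-\mathbb E\{R+V(x',tp/2)\}\le(1+L)(D+\eta t)+L\sqrt{mt}\le6L\eta t+9L^2\sqrt{mt}.$$

We add these inequalities over $k<n$, using $\sum_kt_k\le2\tau$ and $\sum_k\sqrt{t_k}\le3.42\sqrt\tau$. The value of the linear program at the start of the last epoch is at most $t_n=2\tau/2^n$, which completes the proof. $\square$

### 3.2 THE MAIN BOUND

A slightly more cautious calendar removes both the smoothing term and the square root term. To cover the original objective with $\gamma=0$, we use the following high-fare condition, in which $e_j$ is a unit vector and $\delta>0$.

(H) Every leg is used by an itinerary $j$ with $V(x^0,d(\tau)+\tau e_j)\ge V(x^0,d(\tau))+\delta\tau$.

In words, every leg carries an itinerary for which the airline would profit from more demand. The condition allows the linear program to be degenerate.

**Proposition 2** *Assume that the arrivals are regular, and that either $\gamma=1$, or $\gamma=0$ and (H) holds. There are positive constants $C$ and $\eta_0$, depending only on $A,r,\underline p,\Lambda,B$ and, if $\gamma=0$, on $\delta$, such that the following hold for all $\tau$, $n$ and $x^0$.*

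*(a) With tolerances $\eta_k=t_k^{-1/4}$, there is a calendar with at most $n$ epochs on which SDD has regret at most $C(1+\tau/2^n)$.*

*(b) With a fixed tolerance $\eta\le\eta_0$, there is a calendar with at most $n$ epochs on which SDD has regret at most $C(1+\tau\beta^n)$, where $\beta=\frac12+\frac{\eta}{8\eta_0}\le\frac58$.*

*(c) With a fixed tolerance $\eta\le\eta_0$ and $n$ epochs of equal length, SDD has regret at most $C(1+\tau/n)$.*

*The calendars depend only on $\tau$, $n$, the tolerances and the parameters listed above.*

**Proof** Let $\Delta_k=\eta_kt_k+t_k^{3/4}$. We say that *nothing is lost before epoch $k$* if the revenue collected before this epoch, plus $V(x,N(t_k))$ at the remaining capacities $x$, equals $V(x^0,N(\tau))$. Section B of the supplement verifies the following statement for a constant $K_0$.

(A.1) Suppose that nothing is lost before epoch $k$ and $\|N(t_k)-d(t_k)\|\le t_k^{3/4}$. If $\gamma=0$, suppose also that $\|N(\tau)-d(\tau)\|\le\delta\tau/4$. Then the linear program $V(x,N(t_k))$ has an optimal solution $y$ with $|y_j-q_jd_j(t_k)|\le K_0\Delta_k$ for all $j$.

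Fix $K\ge K_0+2$, with $K\ge4/\delta$ if $\gamma=0$. We call epoch $k$ *safe* if

$$d_j(t_{k+1})\ge\tfrac12d_j(t_k)+K\Delta_k\qquad\text{for all }j.\tag{8}$$

Safety is a deterministic property, and the last epoch is never safe. Let $k^*$ be the first unsafe epoch. We first show that, on any calendar,

$$\text{regret}\le t_{k^*}+\sum_{t\ge1}2Bt\,e^{-\sqrt t/B}.\tag{9}$$

Let $G_k$ be the event that $\|N(s)-d(s)\|\le t_k^{3/4}$ for both $s=t_k$ and $s=t_{k+1}$. We claim that if epochs $1,\dots,k$ are safe and $G_1,\dots,G_k$ occur, then nothing is lost before epoch $k+1$.

We argue by induction, so we may assume that nothing is lost before epoch $k$. Safety of the first epoch gives $K\tau^{3/4}\le\tau$. Hence, if $\gamma=0$, the event $G_1$ implies $\|N(\tau)-d(\tau)\|\le\delta\tau/4$. We can therefore take $y$ from (A.1). Write $t=t_k$ and $t'=t_{k+1}$, and let $g$ count the requests for open itineraries in epoch $k$. If $j$ is open, then $q_j\ge1/2$ and (8) gives

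$$g_j=N_j(t)-N_j(t')\le\tfrac12d_j(t)-(K-2)\Delta_k\le y_j.$$

In this case we also have $y_j-g_j\le N_j(t')$, because $y_j\le N_j(t)$. If $j$ is closed, then $g_j=0$, $q_j\le1/2$ and

$$y_j\le\tfrac12d_j(t)+K_0\Delta_k\le d_j(t')-2\Delta_k\le N_j(t').$$

Thus $0\le y-g\le N(t')$. Since $Ag\le Ay\le x$, every request for an open itinerary finds its seats. Moreover, $y-g$ is feasible for the next linear program, so

$$V(x,N(t))\le r\cdot g+V(x-Ag,N(t')).$$

The reverse inequality holds because adding $g$ to a feasible solution on the right gives a feasible solution on the left. This proves the claim.

Now consider the first epoch $k$ that is unsafe or for which $G_k$ fails. By the claim, the loss on the sample path is at most $V(x,N(t_k))\le t_k$. By (R.3), the event $G_k$ fails with probability at most $2Be^{-\sqrt{t_k}/B}$. This proves (9), and the series in (9) converges.

It remains to construct the calendars. Let $\eta_0=\underline p/(8K)$, let $\eta(t)$ be the tolerance used with $t$ periods to go and define

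$$\psi(t)=\frac{\Lambda t}{\underline p\,\tau},\qquad\xi(t)=\frac{2K}{\underline p}\big(\eta(t)+t^{-1/4}\big),\qquad\phi(t)=\frac{1+\psi(t)+\xi(t)}{2+\psi(t)}.$$

Fix $j$ and $t$, and let $p^-=\min_{s\le t}p_j(s)$. By (R.1), we have $p_j(s)\le(1+\psi(t))p^-$ for $s\le t$. For $t'\le t$, this gives

$$2d_j(t')-d_j(t)\ge p^-\big[(2+\psi(t))t'-(1+\psi(t))t\big].$$

Consequently, epoch $k$ is safe whenever $t_{k+1}\ge\phi(t_k)t_k$.

Let $c_0=1/(8+4\Lambda/\underline p)$. In all three parts, there is a constant $t_0\ge1/c_0$ such that $\xi(t)\le1/2$ for $t\ge t_0$. For these $t$, we have $\phi(t)\le1-2c_0$.

In part (c), every epoch with $t_k\ge\max\{t_0,\tau/(2c_0n)\}$ is therefore safe, and (9) gives the result.

In parts (a) and (b), we set $t_{k+1}=\lceil\phi(t_k)t_k\rceil$ and make epoch $k$ the last one as soon as $k=n$ or $t_k<t_0$. All earlier epochs are safe and satisfy

$$\frac{t_{k+1}}{t_k}\le1-c_0\qquad\text{and}\qquad\frac{t_{k+1}}{t_k}\le\frac12\Big(1+\psi(t_k)+\xi(t_k)+\frac2{t_k}\Big).$$

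By the first inequality, the sums of $\psi(t_k)$, $t_k^{-1/4}$ and $1/t_k$ over these epochs are bounded by constants. Multiplying the second inequalities then shows that the last epoch starts with at most $\max\{t_0,C\tau/2^n\}$ periods to go in part (a). In part (b), it starts with at most $\max\{t_0,C\tau(\frac12+K\eta/\underline p)^n\}$ periods to go. Since $K\eta/\underline p=\eta/(8\eta_0)$, both parts follow from (9). $\square$

Part (a) gives bounded regret with $\lceil\log_2\tau\rceil$ epochs. Parts (b) and (c) show that bounded regret does not require the smoothing, the perturbations or the relative optimization error to vanish as $\tau$ grows. If Step 2 is checked by simulation and fails with probability at most $t_k^{-3}$, then including this failure in the complement of $G_k$ adds only a constant to (9).

The following example shows why we impose (H) when $\gamma=0$. Three itineraries use leg 1, both legs and leg 2, at fares $1/3$, $2/3$ and $1$. Arrivals are i.i.d., each itinerary has expected demand $D=\tau/3$ and the capacities are $0.25D$ and $1.1D$. The linear program sells $(0.15D,\,0.1D,\,D)$. For a narrow acceptance function, bid prices near $(1/3,1/3)$ produce fractions close to $(0.9,\,0.6,\,1)$. The smoothed run then empties leg 1 early but sells nearly the optimal mix. SDD opens all three itineraries and splits leg 1 evenly. This loses about $D/60$ if the first epoch covers more than an eighth of the horizon.

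### 3.3 MATCHING LOWER BOUNDS

Consider i.i.d. arrivals with all $p_j>0$ and $\sum_jp_j<1$, and let $\rho$ be a vector of capacities per period. Let $y^*$ and $\pi$ be primal and dual optimal for $V(\rho,p)$, and let $h_j=r_j-a_j\cdot\pi$. We use $I$ for the set of legs with $\pi_i>0$. We use $P$, $M$ and $Q$ for the sets of itineraries with $h_j>0$, $h_j=0$ and $h_j<0$. We call the instance *nondegenerate* if the following hold.

- The set $I$ is nonempty and the submatrix $A_{IM}$ is square and invertible.
- We have $0<y_j^*<p_j$ for $j\in M$ and $(Ay^*)_i<\rho_i$ for $i\notin I$.
- Every leg is used by an itinerary in $P$.

The first two conditions are the usual primal and dual nondegeneracy with a binding leg. The third is the counterpart of (H).

**Proposition 3** *For every nondegenerate instance, there are positive constants $c$ and $C$ such that the following hold for all $\tau\ge2$.*

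*(a) For every calendar with $n$ epochs, there are initial capacities for which every open-close policy has regret at least $c\tau/2^n-C$.*

*(b) For $x^0=\lfloor\tau\rho\rfloor$ and every calendar with $n$ epochs, every open-close policy has regret at least $c\sqrt\tau/2^n-C$.*

*(c) For $x^0=\lfloor\tau\rho\rfloor$, some bid price policy with at most $\frac12\log_2\tau+\log_2\log\tau+C$ epochs has regret at most $C$.*

**Proof** By increasing $C$, we may assume that $\tau$ is large. Define the linear map $y(x,N)$ by

$$y_P=N_P,\qquad y_Q=0,\qquad y_M=A_{IM}^{-1}(x_I-A_{IP}N_P).$$

By complementary slackness and nondegeneracy, $y(x,N)$ and $\pi$ are optimal for $V(x,N)$ whenever $(x,N)/\tau$ is in a neighborhood of $(\rho,p)$.

Choose $l\in P$ that uses a leg in $I$. The vector $A_{IM}^{-1}A_{Il}$ is nonzero, so there is $j\in M$ for which $y_j(x,N)$ has a nonzero coefficient on $N_l$. We consider capacities $x=\lfloor\tau\rho\rfloor+ua_j$ with $0\le u\le\lceil\nu\tau\rceil$. For a small enough constant $\nu>0$, the point $(x,N(\tau))/\tau$ is in the neighborhood above except with exponentially small probability.

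Write $N=N(\tau)$, let $Z$ be the sales of the policy and define

$$G=\pi\cdot(x-AZ)+\sum_{j'\in P}h_{j'}(N_{j'}-Z_{j'})+\sum_{j'\in Q}|h_{j'}|Z_{j'}.$$

Every term is nonnegative and $G=O(\tau)$. When $\pi$ is optimal for $V(x,N)$, we have $G=V(x,N)-r\cdot Z$. Hence the regret is at least $\mathbb EG-O(1)$. On every sample path, we have

$$Z_M-y_M(x,N)=A_{IM}^{-1}\big[A_{IP}(N_P-Z_P)-A_{IQ}Z_Q-(x-AZ)_I\big],$$

so $|Z_j-y_j(x,N)|=O(G)$.

Let $W$ be the number of requests for $j$ that arrive while $j$ is open. Let $S$ be the period in which such a request is first refused, with $S=0$ if none is. Then $0\le W-Z_j\le S$. After period $S\ge1$, some leg has fewer than $L$ seats. An itinerary in $P$ that uses this leg can be sold at most $L$ more times, while its expected future demand is at least $(S-1)\min_{j'}p_{j'}$. It follows that $\mathbb ES=O(1+\mathbb EG)$. Therefore, for a constant $c_1>0$,

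$$\text{regret}\ge c_1\,\mathbb E|W-y_j(x,N)|-O(1).\tag{10}$$

Whatever the policy does, $W$ lies in the set $\Sigma$ of subset sums of the numbers of requests for $j$ in the $n$ epochs. This set has at most $2^n$ elements and depends only on the calendar and on the periods in which $j$ is requested.

Suppose that, conditional on some information that determines $\Sigma$, we have $y_j(x,N)=y^0+\kappa U$. Here $y^0$ is known, $\kappa\ne0$ is a constant and $U$ is an integer random variable whose point probabilities are at most $1/R$. Let $v=R/2^{n+2}-1/2$. If $v\ge0$, then the probability that $y_j(x,N)$ is within $|\kappa|v$ of $\Sigma$ is at most $2^n(2v+1)/R=1/2$. Hence, for either sign of $v$, the conditional expectation satisfies

$$\mathbb E|W-y_j(x,N)|\ge|\kappa|\Big(\frac R{2^{n+3}}-\frac14\Big).\tag{11}$$

For part (a), draw $u=U$ uniformly from $\{1,\dots,\lceil\nu\tau\rceil\}$, allow the policy to depend on $U$ and condition on all arrivals. Then $\kappa=1$ and $R=\lceil\nu\tau\rceil$. By (10) and (11), the stated bound holds on average over $U$, even with the best policy for each value. It therefore holds for some value of $U$.

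For part (b), take $u=0$ and condition on the arrival sequence with itinerary $l$ and the empty request made indistinguishable. Then $U=N_l$ is binomial, with a fixed success probability in $(0,1)$. With probability at least $1/2$, it has $\Omega(\tau)$ trials, and so its point probabilities are $O(1/\sqrt\tau)$. We conclude by (10) and (11).

For part (c), let $T=\lceil\sqrt\tau\log\tau\rceil$. Until $T$ periods remain, keep $P$ open and $Q$ closed, and open each $j'\in M$ during the first $\lfloor\tau y^*_{j'}/p_{j'}-T/2\rfloor$ periods only. This takes at most $m+1$ epochs. Since $A_{IM}$ is invertible, each of these open sets is produced by a small perturbation of $\pi$.

Let $g$ count the requests for open itineraries in this phase, and let $E=\max_t\|N(t)-tp\|$. For $j'\in M$, we have

$$y_{j'}(x^0,N)-g_{j'}=p_{j'}T/2+O(E+1).$$

Thus, when $E$ is below a small constant multiple of $T$, the vector $y(x^0,N)$ is optimal and satisfies $0\le y(x^0,N)-g\le N(T)$. As in the proof of Proposition 2, nothing is then lost in this phase. By Hoeffding's inequality, the condition on $E$ fails with probability $O(1/\tau)$. We finish by applying Proposition 2(a), with $\gamma=1$ and $\lceil\log_2T\rceil$ epochs, to the last $T$ periods. $\square$

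The capacities used in this proof satisfy (H) for a fixed $\delta$ and large $\tau$, because $\pi$ remains optimal when the demand for an itinerary in $P$ rises by a small multiple of $\tau$. Therefore Proposition 2(a) is tight for both values of $\gamma$, up to a constant factor and an additive constant. Proposition 2 also shows that the optimal policy has bounded regret, so the lower bounds hold for the loss relative to the optimal policy as well.

## 4 COMPARISON WITH BENCHMARK STRATEGIES

We consider three strategies from the experiments in Topaloglu (2008). DLP uses an optimal dual solution of $V(x,d(t))$ as bid prices. FD, due to Bertsimas and Popescu (2003), opens itinerary $j$ if $r_j\ge V(x,d(t))-V(x-a_j,d(t))$. SDR accepts a request that fits with probability $\theta(r_j-a_j\cdot\lambda)$.

One leg is enough to separate them from SDD. Let the arrivals be i.i.d., with a high fare of $1$ and a low fare of $1/2$. Each fare is requested with probability $1/3$ and uses one seat. For $x^0\in[\tau/2,2\tau/3]$, condition (H) holds with $\delta=1/12$, so Proposition 2 applies to the original smoothed objective.

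**Proposition 4** *The following hold on this instance.*

*(a) There is $c>0$ such that, for every calendar with $n\le c\sqrt\tau$ epochs, DLP and FD have regret at least $c\tau/n$ for some $x^0\in[\tau/2,2\tau/3]$.*

*(b) Fix an acceptance function with $\theta(v)<1$ for all $v$, and let $x^0=\lceil\tau/2\rceil$. Then SDR has regret $\Omega(\tau)$, however its bid prices are chosen and however often they are recomputed.*

**Proof** For part (a), note that both strategies open both fares at any recomputation with $s$ periods and at least $s/3+1$ seats remaining. Among the last $\lfloor\tau/2\rfloor$ periods, there is a stretch $t,\dots,t-\ell+1$ inside one epoch with $\ell\ge\tau/(3n)$. For small $c$, we have $\ell\ge400$. Also, by Kolmogorov's inequality, the event $\max_s\|N(s)-d(s)\|\le\ell/100$ has probability at least $1/2$. We work on this event and take

$$x^0=\lceil2\tau/3-t/3+\ell/6\rceil\in[\tau/2,2\tau/3].$$

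If all requests before period $s$ are accepted, then the number of remaining seats is within $\ell/50+1$ of

$$s/3+(s-t)/3+\ell/6.$$

For $s\ge t$, this number of seats is at least $s/3+1$. By induction, both fares stay open through the stretch. At $s=t-\lfloor2\ell/3\rfloor\ge\ell/3$, the number of remaining seats is positive and at most $s/3-\ell/18+\ell/50+2$. At least $s/3-\ell/100$ high-fare requests are still to come, so at least $\ell/50$ of them are refused. At least $\ell/50$ low-fare seats have already been sold. Exchanging these requests gains $\ell/100$, so the regret is at least $\ell/200$.

For part (b), choose $v$ with $\theta(v)\ge9/10$ and let $c_\theta=1-\theta(v+1/2)>0$. Call a period *permissive* if a seat remains and the bid price satisfies $1/2-\lambda\ge v$. A permissive period sells a seat with probability at least $3/5$, so the expected number of such periods is at most $5\tau/6+1$. In every other period, a high-fare request arrives and is refused with probability at least $c_\theta/3$. The expected number of refused high-fare requests is therefore $\Omega(\tau)$. Except with exponentially small probability, $x^0$ lies between the high-fare demand and the total demand. In that case the loss is at least half the number of refused high-fare requests. $\square$

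On the best calendars, the worst-case regret of SDD thus falls exponentially in $n$, whereas that of DLP and FD falls no faster than $1/n$ in the range of part (a).

The instance also exhibits the reversal between SDR and SDD. Take $x^0=\lceil\tau/2\rceil$ and $n=1$. Every fixed open set loses at least $\tau/24-O(\sqrt\tau)$. By (A.1), the quantities $q_jd_j(\tau)$ are within $O(\eta\tau+\tau^{3/4})$ of the optimal sales, so SDR with the same bid prices loses only $O(\eta\tau+\tau^{3/4})$. For a small fixed tolerance and large $\tau$, SDR is therefore better when $n=1$. For a fixed acceptance function as in Proposition 4(b), Proposition 2(c) shows that SDD is better once $n$ exceeds a constant.

## 5 CONCLUSIONS

For regular arrivals on a fixed network, deterministic bid prices that are computed $n$ times can achieve regret $O(1+\tau/2^n)$ uniformly in the capacities. Near any nondegenerate instance, no open-close policy on a calendar chosen before the capacities has a better worst-case order. The bound is attained by optimizing a fractional model and then ignoring the fractions, provided that the model charges for spill or every leg carries a high-fare itinerary. On a suitable calendar, the mismatch between the two decision rules removes the bias that smoothing introduces.

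Several questions remain. The gradient method of Topaloglu (2008) is only known to approach stationary points, and we have not shown that it meets the requirement in Step 2 from an arbitrary starting point. The constants in Proposition 2 depend on the conditioning of the linear program and can be large, so our results explain the direction of his experimental findings but not their size. Finally, Proposition 2 excludes fare classes whose demand vanishes before departure, as well as forecast errors that grow linearly with the horizon. It would be useful to know the best calendars in those settings.

## SUPPLEMENT

### A PROOFS OF LEMMAS 1 AND 2

**Proof of Lemma 1** In the smoothed run, a request with positive spill leaves one of its legs empty. Assign the request to such a leg. If any request is assigned to leg $i$, then at least $x_i$ seats are sold on this leg. The total amount $(Ag)_i$ requested on the leg is at least the amount sold plus the spill assigned to it, because $a_{ij}\ge1$ for each assigned request. Thus the spill assigned to leg $i$ is at most $(Ag-x)_i^+$.

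For an open-close policy, assign each refused request for an open itinerary to a leg on which it does not fit. Consider the last request assigned to leg $i$. The seats it asks for on this leg, plus those already sold there in the epoch, number at least $x_i+1$. Every earlier request assigned to leg $i$ asks for at least one further seat. Hence the number of requests assigned to leg $i$ is at most $(Ag-x)_i^+$. In both cases, we finish by summing over the legs. $\square$

**Proof of Lemma 2** Finite width gives $\theta(v)\le w/|v|$ for $v<0$, so $\Theta(v)$ decreases at most logarithmically as $v\to-\infty$. The objective of (6) is therefore coercive on $\lambda\ge0$ and has a minimizer.

Write $d=d(t)$, $v_j=r_j-a_j\cdot\lambda^\circ$ and $y_j=\theta(v_j)d_j$. The optimality conditions give $Ay\le x+\frac1m\mathbf 1$ and $\lambda^\circ\cdot Ay\ge\lambda^\circ\cdot x$. By the definition of the width and weak duality,

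$$r\cdot y=\lambda^\circ\cdot Ay+\sum_jd_jv_j\theta(v_j)\ge\lambda^\circ\cdot x+\sum_jd_jv_j^+-wt\ge V(x,d)-wt.$$

Let $g_j=\theta(v_j)N_j(t)$, and take all expectations conditional on $\mathcal F_t$. Lemma 1 gives $\sigma\le1+\mathbb E\|A(g-y)\|$. By (4), we have $F_t(x,\lambda^\circ)\ge r\cdot\mathbb Eg-2\sigma$. Therefore

$$F_t(x,\lambda^\circ)\ge V(x,d)-wt-\|\mathbb Eg-y\|-2-2\,\mathbb E\|A(g-y)\|.$$

For i.i.d. arrivals, $\mathbb Eg=y$ and $\mathbb E\|A(g-y)\|\le L\sqrt{mt}$, as in the proof of Proposition 1. This gives $C_1=4L\sqrt m$. For regular arrivals, the three error terms total at most $2+(2L+1)\,\mathbb E\|N(t)-d\|$. Integrating (R.3) shows that this is $O(\sqrt t)$. $\square$

### B VERIFYING (A.1) IN PROPOSITION 2

Write $t=t_k$, $\eta=\eta_k$, $\Delta=\Delta_k\ge1$, $d=d(t)$ and $N=N(t)$. The quantities $q$, $z$, $\sigma$ and $\bar N$ refer to the bid prices chosen in epoch $k$. They are determined at the start of the epoch, whereas $N$ is the demand that is later realized. Implied constants depend only on the parameters listed in Proposition 2.

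By (R.3) and the hypothesis of (A.1), the vectors $\bar N$, $d$ and $N$ are within $O(\Delta)$ of one another. By (2) and (7),

$$r\cdot z-\gamma\sigma\ge V(x,N)-O(\Delta).\tag{12}$$

**Lemma 3** *Under the hypotheses of (A.1), we have $\sigma=O(\Delta)$.*

**Proof** We consider two cases.

**Case 1.** Suppose that $\gamma=1$. By (4), the vector $z$ is feasible for $V(x+\epsilon t\mathbf 1,\bar N)$. Since $m\epsilon\le\eta$, (2) gives $r\cdot z\le V(x,N)+O(\Delta)$. The result follows from (12).

**Case 2.** Suppose that $\gamma=0$. Let $\pi\in[0,1]^m$ be dual optimal for $V(x^0,N(\tau))$, and let $f_j=(r_j-a_j\cdot\pi)^+$. Let $\mathcal H$ be the set of itineraries that satisfy the inequality in (H). For $j\in\mathcal H$, weak duality and (2) give

$$\tau f_j\ge V(x^0,N(\tau)+\tau e_j)-V(x^0,N(\tau))\ge\delta\tau-2\|N(\tau)-d(\tau)\|\ge\delta\tau/2.\tag{13}$$

Next we show that $\pi$ is still optimal at the start of epoch $k$. If $Z$ denotes the sales so far, then

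$$r\cdot Z\le\pi\cdot AZ+f\cdot Z\le\pi\cdot(x^0-x)+f\cdot(N(\tau)-N).$$

Since nothing has been lost, it follows that

$$\pi\cdot x+f\cdot N\le V(x^0,N(\tau))-r\cdot Z=V(x,N).$$

Together with (4), this gives

$$r\cdot z\le\pi\cdot Az+f\cdot z\le V(x,N)+\eta t-f\cdot(N-z).$$

Comparing with (12), we obtain $f\cdot(\bar N-z)\le O(\Delta)$. Every term of this sum is nonnegative, so (13) implies

$$\sum_{j\in\mathcal H}(\bar N_j-z_j)=O(\Delta).\tag{14}$$

The left side of (14) is the expected unsold demand for $\mathcal H$ in the smoothed run. We bound it from below, taking expectations conditional on $\mathcal F_t$. Let $S$ be the period in which the run first spills, with $S=0$ if it never does. The total spill is at most $S$. If $S\ge1$, then some leg is empty at the end of period $S$, and some $j\in\mathcal H$ uses this leg. Only the perturbations replenish the leg, so the later sales of $j$ are at most $\epsilon t$. By (R.2), the expected number of later requests for $j$, given the run through period $S$, is at least $\underline p(S-1)$. Therefore

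$$\underline p\,\mathbb E(S-1)^+-\epsilon t\le\sum_{j\in\mathcal H}(\bar N_j-z_j).$$

By (14), we conclude that $\sigma\le\mathbb ES=O(\Delta)$. $\square$

We can now verify (A.1). Let $\hat y_j=q_jd_j$. By (4) and Lemma 3,

$$\|\hat y-z\|\le\sigma+\|\bar N-d\|=O(\Delta).$$

The optimal solutions of $V(x,N)$ form the nonempty polyhedron

$$\{y:\ Ay\le x,\quad0\le y\le N,\quad r\cdot y\ge V(x,N)\}.$$

By (4) and (12), the vector $z$ violates each of these inequalities by at most $O(\Delta)$, and hence so does $\hat y$. The coefficient matrix of the system depends only on $A$ and $r$. Lemma 4 below gives a point $y$ of the polyhedron with $\|y-\hat y\|=O(\Delta)$, which is (A.1).

### C THE ERROR BOUND OF HOFFMAN (1952)

**Lemma 4** *For every real matrix $\Gamma$, there is a finite constant $H(\Gamma)$ with the following property. If the polyhedron $\{y:\Gamma y\le b\}$ is nonempty and $\hat y$ is any vector, then the polyhedron contains a point $y$ with $\|y-\hat y\|\le H(\Gamma)\,\|(\Gamma\hat y-b)^+\|$. The constant does not depend on $b$ or $\hat y$.*
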